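\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed Complexity of Learning-Rate Configuration:\\ Tuning Logistic Regression Is NP-Hard under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardness proofs for tuning one parameter of a standard algorithm have relied on exponentially precise inputs, and several of these problems become tractable under noise. We show that noise does not remove the difficulty in general. For gradient descent from zero on $\ell_2$-regularized logistic regression, it is NP-hard to decide whether some learning rate has expected validation error at most $\epsilon$ or every learning rate has error at least $1/2-\epsilon$. The gap is optimal. The result holds when every coordinate of every example receives independent Gaussian noise, redrawn for each task, with noise vectors as long as the data vectors. It rules out efficient learning of the rate by any method, including empirical risk minimization, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In our construction, the training run measures the noise in its own data and then recovers polynomially many bits of its learning rate. We complement this with a positive result. If weight decay is decoupled from the learning rate, grid search succeeds under the same noise with polynomially many training runs and logarithmically many tasks, even for deep ReLU networks.
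\end{abstract}

\section{Introduction}
Data-driven algorithm design chooses the parameters of an algorithm from a sample of tasks~\cite{GR,Balcan}. The step size of gradient descent was one of its first examples. Much is known about the number of tasks needed. Much less is known about the running time.

Sharma~\cite{Sharma26} recently proved that empirical risk minimization (ERM) is NP-hard for the Lasso penalty, the power-mean linkage exponent, and the step size of gradient descent on discontinuous piecewise-quadratic objectives. These three reductions need exponentially precise inputs. For the first two, the same paper shows that random perturbations leave only polynomially many parameter regions in expectation. Its noise-resistant reductions use either many parameters or a policy programmed to read the digits of its parameter. It asks whether gradient-descent hardness survives independent perturbations of the tasks, whether it holds for continuous training objectives, and more broadly whether the difficulty can be separated from the precision of the input. We study these questions for logistic regression with validation error as the cost.

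A \emph{base task} has $m$ training examples and $m'$ validation examples $(\mu,y)$, with \emph{centers} $\mu$ in the unit ball of $\mathbb R^d$ and labels $y=\pm1$. A \emph{$\sigma$-smoothed task distribution} draws a base task from an arbitrary distribution and replaces each center by
\[
x=\mu+g,\qquad g\sim N(0,\sigma^2I_d/d),
\]
independently for all examples and tasks. Zero entries are perturbed too, and $\|g\|\approx\sigma$. With $s(\xi)=1/(1+e^{-\xi})$, training starts at $w_0=0$ and makes $T$ steps
\begin{equation}\label{eq:gd}
w_{t+1}=\rho w_t+\frac{\eta}{m}\sum_{i=1}^m s\bigl(-y_i\ip{w_t}{x_i}\bigr)\,y_ix_i .
\end{equation}
Unless stated otherwise, $\rho=1-\eta\lambda$ for a given $\lambda>0$. Then \eqref{eq:gd} is ordinary gradient descent on the analytic, strongly convex objective
\[
\frac1m\sum_{i=1}^m\log\bigl(1+e^{-y_i\ip{w}{x_i}}\bigr)+\frac\lambda2\|w\|^2 .
\]
In \emph{decoupled} weight decay~\cite{LH}, $\rho$ stays fixed while $\eta$ is tuned. In both cases $\err(\eta)$ denotes the expected fraction of validation examples with $y\ip{w_T}{x}\le0$.

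\paragraph{Main results.}
\begin{enumerate}[label=\textbf{R\arabic*.}]
\item \textbf{A parameter code that survives noise.} There is a training set of size polynomial in $n$ such that every $n$-bit string has a learning rate that writes it into the trained weights. This rate is fixed before the noise is drawn, and $\sigma=1$ is allowed (Theorem~\ref{thm:code}).
\item \textbf{Optimal smoothed hardness.} It is NP-hard to distinguish $\inf_\eta\err(\eta)\le\epsilon$ from $\inf_\eta\err(\eta)\ge1/2-\epsilon$ (Theorem~\ref{thm:hard}). The same gap holds for ERM on independently perturbed tasks (Corollary~\ref{cor:erm}). Even a learner with unlimited time needs polynomially many tasks (Corollary~\ref{cor:samples}).
\item \textbf{Tractability after decoupling.} When $\rho$ is fixed, $\err$ is Lipschitz in $\log\eta$ with a polynomial constant that does not depend on $T$ (Theorem~\ref{thm:easy}).
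\end{enumerate}
Thus two standard ways of tuning the same update have different smoothed complexity. Table~\ref{tab:results} compares them.

\begin{table}[ht]\centering\small
\caption{Tuning $\eta$ in \eqref{eq:gd} over an interval $[\eta_0,2\eta_0]$, for fixed noise level and fixed small accuracy.}\label{tab:results}
\begin{tabularx}{\linewidth}{@{}lXX@{}}\toprule
Weight decay & Computation & Number of tasks\\\midrule
$\ell_2$ penalty, $\rho=1-\eta\lambda$ & NP-hard, with gap $\epsilon$ versus $1/2-\epsilon$ & at least $(md)^{\Omega(1)}$\\
Decoupled or absent & $\widetilde O(\sqrt{md})$ training runs & $O(\log(md))$\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{From sensitivity to self-calibration.}
An expanding map turns the low-order digits of $\eta$ into visible decisions. It expands the noise at the same rate. Two independently perturbed runs therefore disagree after logarithmically many steps, which is the obstruction identified in~\cite{Sharma26}. Theorem~\ref{thm:easy} shows that this obstruction cannot be avoided when $\rho$ is fixed. We let the runs disagree, and treat the decisions of each run as measurements of its own noise and of $\rho$. The later steps of the same run solve the resulting equations. Different runs see unrelated measurements and recover the same $\rho$.

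\section{Computational hardness of learning-rate configuration}\label{sec:hard}

\begin{theorem}[Noise-resistant parameter code]\label{thm:code}
For all large $n$, one can construct in polynomial time integers $m,d,T\le n^{O(1)}$, a rational $\lambda\ge n^{-O(1)}$, training centers $\mu_1,\dots,\mu_m$ in the unit ball with $O(\log n)$-bit entries and labels $+1$, and a scale $A>0$ with the following property. For every $b\in\{0,1\}^n$ there is an $O(n)$-bit rational $\eta_b\in[1/(2\lambda),1/\lambda]$ such that, at noise level $\sigma=1$, gradient descent with rate $\eta_b$ satisfies
\[
\max_{k\le n}\Bigl|\frac{(w_T)_k}{A}-b_k\Bigr|\le n^{-3},
\qquad
\|w_T\|\le n^{-3}A\sqrt d
\]
with probability at least $1-1/n$.
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendices~\ref{app:instrument} and~\ref{app:gd}]
After a sign change at every step, the margins of the training examples evolve as a symmetric recurrent network. Its weights are proportional to the Gram matrix, so every weight is noisy. Its leak coefficient is exactly $-\rho$. We store $b$ in the low-order bits of $\rho$.

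All examples but one stay saturated and act as digital logic. The remaining example is an analog register, whose value the logic converts into $10n$ binary digits. The difficulty is that storing a digit shifts the register by an unknown amount, far larger than the quantity to be measured. Measuring that shift requires storing more digits.

We end this regress with two kinds of memory. Permanent memory changes only between measurement sessions, so it contributes one unknown offset per session. Working memory is reused across sessions. Its unknown couplings are measured in large groups given by the rows of a Hadamard matrix. These groups outweigh the uncontrolled effect of the stored digits, and the resulting nonlinear equations are well conditioned whichever digits occur. A Boolean circuit, also simulated by the run, solves them by a Newton iteration and outputs $b$.
\end{proof}

An input to the tuning problem lists $m,m',d,T$ in unary, the penalty $\lambda$, the labeled training centers, and a finitely supported distribution from which the labeled validation centers are drawn independently. An algorithm can thus sample as many tasks as its running time allows.

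\begin{theorem}[Smoothed hardness of learning the rate]\label{thm:hard}
Fix rationals $\sigma\in(0,1]$ and $\epsilon\in(0,1/4)$. For $\sigma$-smoothed task distributions, it is NP-hard to distinguish
\begin{itemize}[leftmargin=4em]
\item[\textup{(Yes)}] some $\eta\in[1/(2\lambda),1/\lambda]$ has $\err(\eta)\le\epsilon$, from
\item[\textup{(No)}] every $\eta>0$ has $\err(\eta)\ge1/2-\epsilon$.
\end{itemize}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm finds, with probability $2/3$ on every Yes input, a rational $\eta\in(0,1/\lambda]$ with $\err(\eta)\le1/2-\epsilon$.
\end{theorem}
Random guessing has error $1/2$. Efficient tuning therefore cannot guarantee a constant advantage over guessing, even when a nearly perfect rate exists.

\begin{proof}
Replacing $(x,\lambda,\eta)$ by $(\sigma x,\sigma^2\lambda,\eta/\sigma^2)$ preserves all margins, so assume $\sigma=1$. Put $\epsilon'=\epsilon/20$. We use Theorem~1.1 of Feldman, Guruswami, Raghavendra, and Wu~\cite{FGRW}, in the gap form given by its proof. For an explicit distribution of labeled Boolean vectors $(p,y)$, it is NP-hard to distinguish the case that some disjunction has error at most $\epsilon'$ from the case that every affine halfspace has error at least $1/2-\epsilon'$. After appending negated coordinates and padding, we may assume that the disjunction is monotone and that $p\in\{0,1\}^{n-1}$ with $n$ large.

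Take the training set of Theorem~\ref{thm:code}. Use $m'=mn$ validation examples, each with center $\mu=(p,-1/2,0,\dots,0)/n$ and label $y$.

\emph{Completeness.} Let $b$ be the indicator vector of the disjunction, followed by $1$. On the event of Theorem~\ref{thm:code}, the number $\ip{w_T}{\mu}/A$ has the sign predicted by the disjunction and magnitude at least $1/(3n)$. Validation noise adds a centered Gaussian with standard deviation at most $n^{-3}$. Hence $\err(\eta_b)\le\epsilon'+2/n$.

\emph{Soundness.} Fix any $w$ and the noise $g$ of a validation example. The prediction $\operatorname{sign}\ip{w}{\mu+g}$ is an affine halfspace in $p$. Since $(p,y)$ is independent of $(w_T,g)$, every $\eta$ has $\err(\eta)\ge1/2-\epsilon'$.

\emph{Search.} It suffices to estimate $\err(\eta)$ within $\epsilon/4$ for a given rational $\eta\in(0,1/\lambda]$. Except with probability $e^{-n}$, the training vectors have norm at most $2$ and Gram matrix at least $I/2$, by \eqref{eq:good} below. Since $0\le\rho<1$, we have $\|w_t\|\le2/\lambda$. Also, $w_T$ is a combination of the $x_i$ with every coefficient at least $(\eta/m)s(-4/\lambda)$. Thus $\|w_T\|\ge\eta\exp(-n^{O(1)})$. Each step of \eqref{eq:gd} is $n^{O(1)}$-Lipschitz in $w_t$ and the data. Polynomial precision therefore suffices to sample $w_T/\|w_T\|$ with exponentially small error. Repeated sampling gives the estimate.
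\end{proof}

\begin{corollary}[Smoothed ERM]\label{cor:erm}
Draw any number of independent tasks, from one to polynomially many, from the distribution above. With probability at least $0.9$, the infimum over $\eta>0$ of their average validation error is at most $\epsilon$ in the Yes case and at least $1/2-\epsilon$ in the No case.
\end{corollary}
\begin{proof}
In the Yes case, apply Markov's inequality at $\eta_b$. In the No case, condition on the training vectors of a task. For every $\eta$, the vector $w_T$ lies in their span. The corresponding classifiers have VC dimension at most $m$, and each has population error at least $1/2-\epsilon'$. Uniform convergence on $mn$ independent validation examples gives the claim for this task with probability $1-e^{-\Omega(n)}$. Take a union bound over the tasks.
\end{proof}

\begin{corollary}[Smoothed sample complexity]\label{cor:samples}
Fix a sufficiently small $\epsilon>0$ and let $n$ be large. Consider $1$-smoothed distributions with the training centers of Theorem~\ref{thm:code} and $m'=1$. A learner that sees only sampled tasks and has expected excess error at most $\epsilon$ on all these distributions needs $\Omega(n/\epsilon^2)$ tasks.
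\end{corollary}
\begin{proof}
Use the validation centers above, with $p$ ranging over the $n-1$ unit vectors and with an arbitrary law for $(p,y)$. Disjunctions realize every labeling of these points, so some $\eta_b$ is within $2/n$ of the Bayes error. A task can be simulated from one sample $(p,y)$. A learning rate defines a randomized classifier of $p$: draw fresh noise, train, and predict. The learner thus gives a classification rule on $n-1$ points with expected excess error at most $\epsilon+2/n$. Such a rule needs $\Omega(n/\epsilon^2)$ samples~\cite[Chapter~14]{DGL}.
\end{proof}

\begin{remark}[Tuning the penalty]
The proof of Theorem~\ref{thm:code} uses the exact value of $\rho$, but needs $\eta$ only to inverse-polynomial relative accuracy. The same NP-hard gap therefore holds for tuning $\lambda$, or $\rho$, at a fixed learning rate.
\end{remark}

\begin{remark}[Scope]
The rates $\eta_b$ have $\Theta(n)$ bits. Some such precision in the \emph{parameter} is unavoidable, since otherwise grid search would succeed. The rates also exceed the classical limit $2/L$ for an $L$-smooth convex objective. Below that limit the update is nonexpansive, $w_T$ is polynomially Lipschitz in $\eta$, and grid search handles every Lipschitz validation loss. Our training and validation centers differ, and the polynomials in Theorem~\ref{thm:code} have large degree. The construction tolerates $\sigma=1$ because $d$ is large, so that inner products fluctuate by an inverse-polynomial amount.
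\end{remark}

\section{Decoupled decay and tractable configuration}\label{sec:easy}
Let $f(w,x)$, with $w\in\mathbb R^p$, be a linear predictor ($k=1$) or a $k$-layer ReLU network without biases. Consider
\begin{equation}\label{eq:general}
w_{t+1}=\rho w_t+\nu(w_t-w_{t-1})-\eta\nabla\mathcal L_t(w_t),
\end{equation}
where $\rho$ and $\nu$ do not depend on $\eta$. Here $\mathcal L_t$ averages any differentiable loss of $(f(w,x_i),y_i)$ over a minibatch chosen independently of the data. Gradients are computed by backpropagation with a fixed convention at the ReLU kink. The initial point $w_{-1}=w_0$ is zero or has independent centered Gaussian coordinates. Define $\err$ using the sign of $f(w_T,x)$.

\begin{theorem}[Smoothed tractability]\label{thm:easy}
For every $\sigma$-smoothed task distribution with $0<\sigma\le1$, every horizon $T$, and all $\eta,\eta'>0$,
\[
|\err(\eta)-\err(\eta')|\le B\,\Bigl|\log\frac{\eta'}{\eta}\Bigr|,
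\qquad B=\frac14\sqrt{\frac{3k^2md}{\sigma^2}+2p}.
\]
Consequently, search over a geometric grid of $Q=O(1+B\epsilon^{-1}\log(\eta_{\max}/\eta_{\min}))$ rates, using $O(\epsilon^{-2}\log(2Q/\delta))$ tasks, is $\epsilon$-optimal on $[\eta_{\min},\eta_{\max}]$ with probability $1-\delta$.
\end{theorem}
\begin{proof}
Condition on the base task and let $X$ be the matrix of training vectors. Homogeneity gives $f(e^uw,e^{-ku}x)=f(w,x)$, with the same activation pattern. By induction, the run with inputs $(e^{2u}\eta,X,w_0)$ is $e^u$ times the run with inputs $(\eta,e^{ku}X,e^{-u}w_0)$. The two runs give the same classifier. Hence $|\err(e^{2u}\eta)-\err(\eta)|$ is at most the total variation distance between $\mathcal P_0$ and $\mathcal P_u$, where $\mathcal P_u$ is the law of $(e^{ku}X,e^{-u}w_0)$.

For a scalar $Y\sim N(a,\varsigma^2)$, the family $e^uY$ has Fisher information $2+a^2/\varsigma^2$. Summing over coordinates, the Fisher information of $\mathcal P_u$ is at most $k^2md(2+\sigma^{-2})+2p\le16B^2$. By Cauchy--Schwarz, the $u$-derivative of the density has $L^1$ norm at most $4B$. The total variation distance is therefore at most $2B|u|$, which proves the first claim. The second follows from Hoeffding's inequality and a union bound over the grid.
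\end{proof}

The theorem includes unregularized gradient descent, for which $\rho=1$, and it allows chaotic runs. When $\rho$ is fixed, a small change in $\eta$ is statistically indistinguishable from a change in the noise. When $\rho=1-\eta\lambda$, Theorem~\ref{thm:code} shows that the run itself can tell the two apart.

\section{Related work}
\paragraph{Algorithm configuration and smoothed analysis.}
Gupta and Roughgarden~\cite{GR} learn the step size by discretization in a contractive regime. Sharma~\cite{Sharma25} gives sample bounds for much broader objective classes. Smoothed analysis~\cite{ST} has mainly supplied positive results in this area, through dispersion~\cite{BDV,BDP} and through bounds on the number of parameter regions~\cite{GR,LS,Sharma26}. The closest lower bound is the gradient-descent theorem of~\cite{Sharma26}. It gives a constant additive gap for empirical nonconvergence on exact, discontinuous, two-dimensional objectives. We follow its plan of encoding a string in the parameter and testing the string through the loss. Our optimal gap comes from~\cite{FGRW}.

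\paragraph{Dynamics and computation.}
Large steps can produce cycles and chaos in logistic regression~\cite{Meng}, and fractal hyperparameter landscapes have been observed for neural networks~\cite{SD}. Online gradient descent can simulate polynomial-space computation on a designed sequence of examples~\cite{CRW}. Simulation of circuits by symmetric threshold networks is classical~\cite{Orponen}, and our digital layer is a construction of that kind. Noise redrawn at every step severely limits analog computation~\cite{MS}. Our noise is fixed during a run, which is what makes it measurable. Rescaling identities like the one in Theorem~\ref{thm:easy} are standard; see, for example,~\cite{LA}.

\paragraph{Conversion with imperfect components.}
Our converter is a beta-encoder~\cite{DDGV} with negative gain~\cite{KHA}. Daubechies and Y\i lmaz~\cite{DY} and Ward~\cite{Ward} recover an unknown gain to exponential accuracy from the output digits. Digital self-calibration is also an established circuit technique~\cite{KLB}. Hadamard weighing designs go back to Hotelling~\cite{Hotelling}. The converter results assume that the digital memory and decoder do not disturb the analog value. Under dense data noise every memory cell disturbs it, and overcoming this is the main new step here.

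\section{Research directions}
\paragraph{How close to ordinary training can hardness occur?}
Our rates have $\eta\lambda$ close to one. We do not know whether smoothed hardness persists when $\eta\lambda$ is small, when $\eta$ is slightly above $2/L$, when the dimension is fixed, or when training and validation examples have the same law.

\paragraph{Which other parameters can a run measure?}
The rescaling in Theorem~\ref{thm:easy} cannot absorb a change in the momentum $\nu$. We expect momentum to be hard to tune under noise, but have not proved it. The question is also open for conventional branching scores.

\appendix

\section{A self-calibrating instrument}\label{app:instrument}
This appendix analyzes an abstract measuring device. Appendix~\ref{app:gd} realizes it by gradient descent.

\paragraph{Conventions.}
Let $n$ be large, and put
\[
h=2^{-\lceil C\log_2n\rceil},\qquad \zeta=h^{15/4},
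\]
where the constant $C$ is chosen last. The symbol $\poly$ denotes a quantity bounded by a fixed power of $n$ whose exponent \emph{does not depend on $C$}. Thus each of the finitely many terms $\poly\cdot h^c$ below, with $c>0$, can be made smaller than any required inverse power of $n$. Also, $2^{-n}$ is smaller than every fixed power of $h$.

\subsection{Elements, readings, and sessions}
Put
\[
R=10n,\quad K=R^4,\quad \tau=\frac{\ln3}{R^2},\quad
q=\Bigl\lfloor\frac{2-1/R}{\tau}\Bigr\rfloor,\quad \Lambda_0=q\tau,\quad
\theta=\frac{\tau}{2(1+\Lambda_0)} .
\]
Then $2-2/R\le\Lambda_0\le2-1/R$. Define
\[
\varphi(\xi)=4s(\xi)-2=2\tanh(\xi/2),\qquad F(\xi)=\alpha\xi-\Lambda\varphi(\xi).
\]
If $|\alpha|$ and $|\Lambda-\Lambda_0|$ are at most $R^{-2}$, then $1-\xi^2/4\le\varphi'(\xi)\le1$ gives
\begin{equation}\label{eq:slope}
2-3/R\le-F'(\xi)\le2\qquad(|\xi|\le1/R).
\end{equation}

The instrument has three kinds of \emph{elements}: clocks, kicks, and blockers. Each kick has its own blocker. Blockers are needed only for the realization, but their side effects must be calibrated. A \emph{session} $S$ is a sequence of rounds. Each round executes exactly one clock and possibly other elements. No element is executed twice in a session. The \emph{drive} of a round is
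\begin{equation}\label{eq:drive}
I=c_S+\sum_{e\text{ executed earlier in }S}v_e+\sum_{e\text{ executed in this round}}u_e .
\end{equation}
The unknown parameter vector is $\pi=(\alpha,\Lambda,(u_e),(v_e),(c_S))$. Its \emph{nominal} value $\pi_0$ has $\Lambda=\Lambda_0$, $u_e=-K\tau$ for clocks, $u_e=\tau$ for kicks, and all other entries zero. Call $\pi$ \emph{admissible} if $\|\pi-\pi_0\|_\infty\le\zeta$.

A \emph{reading} of type $j\in\{0,1,2,3\}$ is a block of rounds numbered $-R-1,\dots,R$. Its analog values are
\begin{equation}\label{eq:reading}
\xi_{-R-1}=-K\tau,\qquad \xi_r=F(\xi_{r-1})+I_r\quad(-R\le r\le R).
\end{equation}
The \emph{waiting rounds} $r\le-2$ execute only a clock. Rounds $-1$ and $0$ also execute the following numbers of kicks.
\begin{center}\small
\begin{tabular}{@{}cccccc@{}}\toprule
$j$ & round $-1$ & round $0$ & $\chi_j$ & $\varphi_j$ & $\varphi_j'$\\\midrule
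$0$ & $0$ & $K-2q$ & $2\Lambda_0-K\tau$ & $-2$ & $0$\\
$1$ & $1$ & $K-2q$ & $\chi_0+\tau$ & $-2$ & $0$\\
$2$ & $2K$ & $K+2q$ & $\chi_0+2K\tau$ & $2$ & $0$\\
$3$ & $K-2q+R^2$ & $K+q$ & $\ln3$ & $1$ & $3/4$\\\bottomrule
\end{tabular}
\end{center}
Round $0$ always has $K+q\varphi_j$ kicks. At $\pi_0$, up to errors $O(e^{-K\tau})$,
\[
\xi_{-2}=\chi_0,\quad \xi_{-1}=\chi_j,\quad \varphi(\xi_{-1})=\varphi_j,\quad \varphi'(\xi_{-1})=\varphi'_j,\quad \xi_0=0 .
\]
Each round $r\ge1$ executes a clock, $K$ kicks, and one blocker. The kick belonging to that blocker is \emph{conditional}. It is executed in addition exactly when the \emph{digit}
\[
\omega_r=\one\{\xi_{r-1}>\theta\}
\]
equals one. The nominal drive of this round is $\tau\omega_r$. The \emph{program} of a reading is its assignment of elements to rounds.

Let $P$ be the least power of two with $P\ge40RK$. There are $N=16P^2$ elements, divided into $16P$ \emph{banks}. Each bank has $P/2$ clocks, $P/4$ kicks, and the blockers of those kicks. In each bank, fix a \emph{first program} of type $0$, a spare clock, and a \emph{second program} of each type. The first program, the spare clock, and any one second program use disjoint elements. Let $H$ be the $N\times N$ Sylvester--Hadamard matrix, indexed by the elements.

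Every session uses one bank and begins with its first program. There are three families of sessions.
\begin{itemize}
\item \emph{Plain.} For each bank and each $j$, continue with the second program of type $j$.
\item \emph{Substitution.} For each bank and each element $e$ outside it, continue with the second program of type $0$, with $e$ placed in round $0$. A clock $e$ replaces the clock of that round, a kick $e$ replaces one fixed kick, and a blocker $e$ is added.
\item \emph{Weighing.} For each element $f$ and each sign, use the bank of $f$. After the first program, execute the spare clock and all elements $e$ outside the bank for which $H_{fe}$ has that sign. The kicks and blockers among them share the round of the spare clock, and each clock gets its own round. Finish with the second program of type $0$.
\end{itemize}
If a kick and its blocker both occur in a session, they occur in the same round. The whole design has size $\poly$ and does not depend on $h$.

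\begin{lemma}[Bounded orbits]\label{lem:orbit}
There is an integer $r_0\in[1,R]$ with $2^{-r_0}\le\poly\cdot\zeta$ such that, for admissible $\pi$, every reading has $|\xi_r|\le\tau$ for $0\le r\le R$ and $|\xi_r|\le\theta/2$ for $0\le r<r_0$. In particular, $\omega_1=\dots=\omega_{r_0}=0$.
\end{lemma}
\begin{proof}
Every drive is within $\poly\cdot\zeta$ of its nominal value. The waiting rounds stay within $6$ of $-K\tau$, where $\varphi=-2+O(e^{-K\tau})$. The next two rounds then give $|\xi_0|\le\poly\cdot\zeta$.

Put $t_r=\xi_r-\theta$. We show that $|t_r|\le\tau/2+\tau^3$, which implies $|\xi_r|\le\tau$. This holds for $r=0$. Since $|\varphi(\xi)-\xi|\le|\xi|^3/12$, the induction hypothesis gives
\[
\bigl|t_r+\Lambda_0t_{r-1}-\tau(\omega_r-\tfrac12)\bigr|\le\tau^3 .
\]
Hence $|t_r|\le\bigl|\Lambda_0|t_{r-1}|-\tau/2\bigr|+\tau^3\le\tau/2+\tau^3$, because $\Lambda_0|t_{r-1}|\le\tau$.

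As long as the digits vanish, \eqref{eq:slope} gives $|\xi_r|\le2|\xi_{r-1}|+\poly\cdot\zeta$, and so $|\xi_r|\le\poly\cdot\zeta2^r$. Let $r_0$ be the largest $r$ for which this bound is at most $\theta/2$. Then $r_0=\Theta(\log n)$.
\end{proof}

\subsection{Recovering the parameters from the digits}
\begin{lemma}[Self-calibration]\label{lem:decode}
There is a deterministic polynomial-time algorithm, independent of $h$, that receives the digits of all readings at an admissible $\pi$ and returns $\alpha$ within $2^{-9n}$.
\end{lemma}
\begin{proof}
Adding a constant to $u_e$ for every clock and subtracting it from every $c_S$ changes no drive. We may therefore fix $u_e=-K\tau$ for one clock and delete that coordinate. Afterwards $\|\pi-\pi_0\|_\infty\le2\zeta$.

\medskip\noindent\emph{Equations.}
Freeze the recorded digits. Every drive is then a known affine function of a trial vector $\tilde\pi$, which we restrict to a ball of radius $1/\poly$ around $\pi_0$. For each reading, compute $\xi_0^+$ by running \eqref{eq:reading} forward to round $0$. Compute $\xi_0^-$ by running it backward:
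\[
\xi_R^-=0,\qquad \xi_{r-1}^-=F^{-1}(\xi_r^--I_r),
\]
where $F^{-1}$ inverts $F$ on $[-1/R,1/R]$. Since $|I_r|\le2\tau$ for $r\ge1$, \eqref{eq:slope} keeps $|\xi_r^-|\le4\tau$. Let $E(\tilde\pi)$ list the differences $\xi_0^+-\xi_0^-$ over all readings.

All steps of these recursions are contractions, except for two forward steps with bounded derivatives. Hence the first and second derivatives of $E$ are bounded by $\poly$. Moreover, $E$ and its Jacobian can be evaluated to polynomially many bits in polynomial time. At the true $\pi$ we have $\xi_0^+=\xi_0$, while $\xi_r^--\xi_r$ shrinks by a factor of at least $2-3/R$ at each backward step. Thus
\begin{equation}\label{eq:residual}
\|E(\pi)\|\le\poly\cdot2^{-R}.
\end{equation}

\medskip\noindent\emph{Linearization.}
Let $E'$ be the Jacobian of $E$ at $\pi_0$. Dots denote derivatives in a direction $\dot\pi$. We claim that, for a reading of type $j$, the corresponding entry of $E'\dot\pi$ is within $\poly\cdot\zeta\|\dot\pi\|$ of
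\begin{equation}\label{eq:L}
L=\dot\alpha\chi_j-\dot\Lambda\varphi_j
-\Lambda_0\varphi_j'\bigl(\dot\alpha\chi_0+2\dot\Lambda+\dot I_{-1}\bigr)
+\sum_{r=0}^R(-\Lambda_0)^{-r}\dot I_r .
\end{equation}
In \eqref{eq:L}, the conditional kicks of this reading are omitted from $\dot I_r$. Those of an earlier reading in the session are retained.

The chain rule for $\xi_0^+$ gives all terms except those with $r\ge1$, up to an exponentially small error. For the backward recursion it gives
\[
-\dot\xi_0^-=\sum_{r=1}^R
\frac{\dot I_r+\dot\alpha\,\xi^-_{r-1}-\dot\Lambda\,\varphi(\xi^-_{r-1})}{\prod_{k=0}^{r-1}F'(\xi_k^-)} .
\]
By \eqref{eq:slope}, the reciprocal of the product is $O(2^{-r})$. The terms with $r>r_0$, here and in \eqref{eq:L}, therefore total at most $\poly\cdot2^{-r_0}\|\dot\pi\|$. For $r\le r_0$, no conditional kick of this reading has been executed, and $I_r=0$ at $\pi_0$. Hence $|\xi_r^-|=O(2^{r-r_0})$, and the reciprocal of the product is $(-\Lambda_0)^{-r}+O(2^{-r_0})$. The claim follows from $2^{-r_0}\le\poly\cdot\zeta$.

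\medskip\noindent\emph{Conditioning.}
Suppose that $|L|\le1$ for every reading. We show that $\|\dot\pi\|\le\poly$. Write $X\approx Y$ for $|X-Y|\le\poly$, and put $\kappa=\sum_{r=0}^R(-\Lambda_0)^{-r}\in[1/2,1]$. A reading of type $0$ has
\[
L=\kappa\Bigl(\dot c_S+\sum_{e\text{ executed before the reading}}\dot v_e\Bigr)+L^\circ,
\]
where the linear form $L^\circ$ depends only on its program. Let $\Delta_S$ be $L$ for the second reading of $S$ minus $L$ for the first. Then $|\Delta_S|\le2$.

First subtract the values of $\Delta_S$ for the two weighing sessions of $f$. The offsets $\dot c_S$, the forms $L^\circ$, and the unconditional elements of the bank all cancel. What remains is
\[
\kappa\Bigl(\sum_{e\notin\mathrm{bank}(f)}H_{fe}\dot v_e+\sum_{e\in\mathrm{bank}(f)}Q_{fe}\dot v_e\Bigr),
\]
where $Q_{fe}\in\{-1,0,1\}$ depends on the recorded digits. The matrix in parentheses differs from $H$ by a block-diagonal matrix with $P\times P$ blocks and entries of magnitude at most $2$. That difference has operator norm at most $2P$, while every singular value of $H$ equals $4P$. Therefore $2P\|\dot v\|_2\le8\sqrt N$, and $\|\dot v\|_2\le16$, whatever the digits are.

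Next compare a substitution session for $e$ with the plain session of type $0$ in the same bank. Since $\dot v\approx0$, we get $\dot u_e\approx0$ if $e$ is a blocker. Otherwise $\dot u_e\approx\dot u_{e'}$, where $e'$ is the replaced element. Any two elements lie outside a common bank, and one clock has $\dot u_e=0$. Hence $\dot u_e\approx0$ for all clocks, and there is a number $\dot\tau$ with $\dot u_e\approx\dot\tau$ for all kicks.

Finally put $Y_S=\dot c_S+K\dot\tau$ and $\Gamma=\dot\Lambda-q\dot\tau$. A round with $k$ unconditional kicks has $\dot I\approx Y_S+(k-K)\dot\tau$. Since $\varphi'_j=0$ unless $j=3$, equation~\eqref{eq:L} becomes
\[
L\approx\kappa Y_S+\dot\alpha\chi_j-\varphi_j\Gamma
-\Lambda_0\varphi_j'\bigl(\dot\alpha\chi_0+2\Gamma+Y_S+R^2\dot\tau\bigr).
\]
A plain session of type $1$ has $\Delta_S\approx\tau\dot\alpha$, so $\dot\alpha\approx0$. One of type $2$ then has $\Delta_S\approx-4\Gamma$, so $\Gamma\approx0$. The first reading of each session now gives $Y_S\approx0$. A reading of type $3$ gives $\dot\tau\approx0$. Thus $\|\dot\pi\|\le\poly$.

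\medskip\noindent\emph{Solving.}
By homogeneity and the linearization estimate, $E'$ has full column rank and its pseudoinverse $E'^{\dagger}$ has norm at most $\poly$. Starting from $\pi^{(0)}=\pi_0$, iterate
\[
\pi^{(k+1)}=\pi^{(k)}-E'^{\dagger}E(\pi^{(k)}),
\]
with rounding error at most $2^{-R}$ per step. Taylor's theorem and \eqref{eq:residual} give
\[
\|\pi^{(k+1)}-\pi\|\le\poly\cdot\bigl(\zeta+\|\pi^{(k)}-\pi\|\bigr)\|\pi^{(k)}-\pi\|+\poly\cdot2^{-R}.
\]
The initial error is at most $\poly\cdot\zeta$. By induction, the iterates stay in the ball and the factor multiplying $\|\pi^{(k)}-\pi\|$ is at most $1/2$. After $R$ steps the error is at most $\poly\cdot2^{-10n}\le2^{-9n}$.
\end{proof}

\subsection{Distance from the comparison threshold}
A logistic unit cannot make a clean decision on an input very close to its threshold. Call a reading \emph{safe} if $|\xi_r-\theta|>h$ for $0\le r<R$.

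\begin{lemma}[Few unsafe parameters]\label{lem:safe}
Fix a reading in a session, and let $e$ be the clock of its first round. Let $v_e$ vary, let $u_e$ be an affine function of $v_e$, and fix all other parameters. The set of $v_e$ for which $\pi$ is admissible and this reading is unsafe has Lebesgue measure at most $\poly\cdot\zeta h$.
\end{lemma}
\begin{proof}
The admissible values form an interval. Earlier rounds of the session do not involve $e$, and $u_e$ does not enter \eqref{eq:reading}. On an interval where $\omega_1,\dots,\omega_r$ are constant, derivatives with respect to $v_e$ satisfy
\[
\xi_r'=F'(\xi_{r-1})\xi_{r-1}'+1 .
\]
Since $F'=o(1)$ during the waiting rounds, $\xi_{-1}'=1+o(1)$. Thus $\xi_0'=1+o(1)$ for types $0,1,2$, and $\xi_0'=-1/2+o(1)$ for type $3$. Put $\delta_r=\xi_r'-1/3$. Then $|\delta_0|\ge1/2$ and
\[
\delta_r=F'(\xi_{r-1})\delta_{r-1}+\tfrac13\bigl(F'(\xi_{r-1})+2\bigr).
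\]
Lemma~\ref{lem:orbit} and \eqref{eq:slope} give $|\delta_r|\ge(2-5/R)|\delta_{r-1}|$ by induction. Hence $|\xi_r'|\ge|\delta_r|/3=\Omega(2^r)$ for $0\le r\le R$.

In particular, $\xi_r$ is strictly monotone on each such interval, and $\omega_{r+1}$ divides it into at most two intervals. The first $r_0$ digits vanish. For $r\ge r_0$, the admissible interval therefore splits into at most $2^{r-r_0}$ intervals with constant $\omega_1,\dots,\omega_r$. On each, the condition $|\xi_r-\theta|\le h$ holds on a set of measure $O(h2^{-r})$. For $r<r_0$ it never holds. The total measure is $O(Rh2^{-r_0})$.
\end{proof}

\section{Realization by logistic regression}\label{app:gd}
Identify $b\in\{0,1\}^n$ with an integer in $[0,2^n)$, and put
\[
\rho=\rho_b=h+2^{-2n}b .
\]
The realized instrument will have $\alpha=\rho^4$. An estimate of $\alpha$ within $2^{-9n}$ gives $\rho$ within $2^{-9n/4}$. Since $2^{2n}h$ is a multiple of $2^n$, rounding the estimate of $2^{2n}\rho$ and reducing modulo $2^n$ gives $b$. By Lemma~\ref{lem:decode}, a NAND circuit of size $\poly$ maps the digits to $b$. This \emph{decoding circuit} has $n$ distinct output gates, is constructible in polynomial time, and depends on neither $h$ nor $b$.

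\subsection{A symmetric threshold network}
We first build a network that runs the sessions and then the circuit. Its \emph{digital nodes} are of two classes.
\begin{itemize}
\item \emph{Instrument nodes.} Each clock has four \emph{ticks}. Each kick has a \emph{head} and a \emph{tail}. Each blocker is one node.
\item \emph{Control nodes.} A \emph{chain} lists $\mathrm{start}_S,\mathrm{done}_S,\mathrm{stop}_S,\mathrm{idle}_S$ for each session in turn, then one node for each NAND gate in topological order, and then one last node. There is also a \emph{gate} node for each NAND gate, and a \emph{copy gate} for each digit of each session. The copy gates are the inputs of the circuit. Those of session $S$ are \emph{enabled} by $\mathrm{done}_S$. A NAND gate is enabled by its own chain node.
\end{itemize}
Let $V$ be the number of digital nodes plus three, and put $M=100V$.

Let $\ell_S$ be four times the number of rounds of $S$. Nodes are scheduled at local times $1,\dots,\ell_S$. In the $r$th round of $S$, the ticks are scheduled at $4(r-1)+k$ for \emph{offsets} $k=1,2,3,4$. Heads and blockers have offset $1$. A tail will follow its head, at offset $2$. For a node $i$ scheduled at local time $t$, put
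\[
\beta_{S,i}=
\begin{cases}
M^2(3-2t)&\text{for a tick},\\
M(3-2t)&\text{for a blocker or an unconditional head},\\
M(2-2t)&\text{for a conditional head}.
\end{cases}
\]
Put $\beta_{S,i}=-M$ for all tails, and $\beta_{S,i}=-M^3$ for ticks, heads, and blockers not used in $S$. The symmetric weights $\Omega_{ij}$ and the biases $\beta_i$ are as follows. Unlisted weights are zero.
\begin{center}\small
\begin{tabular}[t]{@{}ll@{}}\toprule
Pair & $\Omega_{ij}$\\\midrule
two distinct ticks & $2M^2$\\
any tick, any head or blocker & $2M$\\
head, its tail & $2M$\\
head, its blocker & $-M^2$\\
instrument node, itself & $M^4$\\
$\mathrm{start}_S$, instrument node $i$ & $M^5+\beta_{S,i}$\\
$\mathrm{stop}_S$, instrument node $i$ & $-M^5-\beta_{S,i}$\\
$\mathrm{done}_S$, any tick & $2$\\
consecutive chain nodes & $2M^6$\\
gate, its enabling node & $M$\\
gate, the next chain node & $-M$\\
copy gate, tail of its conditional kick & $2$\\
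NAND gate, an input & $-2$ per wire\\
control node, itself & $M^9$\\\bottomrule
\end{tabular}\quad
\begin{tabular}[t]{@{}ll@{}}\toprule
Node & $\beta_i$\\\midrule
instrument node & $-M^5$\\
first chain node & $M^6$\\
$\mathrm{done}_S$ & $1-2\ell_S-2M^6$\\
other chain node & $-M^6$\\
copy gate & $-M-1$\\
NAND gate & $-M+3$\\\bottomrule
\end{tabular}
\end{center}
Let $\hat a_i(t)\in\{0,1\}$ be the state of node $i$, with all nodes off at time $1$. Put
\[
U_i(t)=\beta_i+\sum_j\Omega_{ij}\hat a_j(t).
\]
Node $i$ is on at time $t+1$ if $U_i(t)>0$, and off if $U_i(t)<0$. The case $U_i(t)=0$ is a \emph{tie}.

\begin{lemma}[Schedule]\label{lem:logic}
However ties are resolved, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each session begins at an even time $t_S$ with all instrument nodes off. Control nodes do not change on $[t_S,t_S+\ell_S]$.
\item In that interval, ticks, blockers, and unconditional heads turn on as scheduled and stay on. Each tail turns on one step after its head. Unused nodes stay off.
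\item The only ties occur at conditional heads, one step before their scheduled times. If such a tie occurs at time $t$, then $U_i(t-k)=-2Mk$ for $0\le k\le R$. The head keeps the resulting state for the rest of the session.
\item After $\poly$ steps, the output gates permanently hold the value of the decoding circuit on the tie outcomes.
\end{enumerate}
\end{lemma}
\begin{proof}
A control node that is on stays on, because its self-weight exceeds all its other inputs combined. A chain node receives at most $2VM^5<M^6/2$ in magnitude from outside the chain. The chain therefore advances one node per step, except at the nodes $\mathrm{done}_S$. While $\mathrm{done}_S$ is off, so are its copy gates. It thus waits until $\mathrm{start}_S$ and $\ell_S$ ticks are on.

The nodes $\mathrm{start}_S$ and $\mathrm{stop}_S$ cancel once both are on. When no session is open, the bias $-M^5$ turns every instrument node off. While $\mathrm{start}_S$ is on and $\mathrm{stop}_S$ is off, node $i$ has effective bias $\beta_{S,i}$, and the self-weight $M^4$ keeps it on once it is on.

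Let $t_S$ be the first time that $\mathrm{start}_S$ is on. Suppose that $t'$ ticks are on at local time $t'$. An off tick scheduled at $t$ has input $M^2(2(t'-t)+3)$, up to an error of at most $3MV<M^2/2$. It therefore turns on exactly at $t$, which maintains the count. An off blocker or unconditional head has input $M(2(t'-t)+3)$. Here we use that a head and its blocker are never scheduled at different times. A conditional head has input $2M(t'-t+1)$ for $t'<t$, and $t>4R$. If it is still off at $t$, its blocker makes its input at most $2MV-M^2<0$ from then on. An off tail has input $\pm M$ according to its head, up to $2V$ from copy gates. The bias $-M^3$ keeps unused nodes off.

Thus $\mathrm{done}_S$, $\mathrm{stop}_S$, and $\mathrm{idle}_S$ turn on at local times $\ell_S+1$, $\ell_S+2$, and $\ell_S+3$. The instrument is cleared at local time $\ell_S+3$, and the next session begins one step later. The first session begins at time $2$, so every $t_S$ is even.

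Each gate has exactly one step at which its enabling node is on and the next chain node is off. At other times an off gate has negative input. At that step the gates that read it are still off, so its input is $2\hat a-1$ or $3-2\hat a-2\hat a'$ in terms of the nodes it reads. It stores the required copy or NAND.
\end{proof}

\subsection{The training set}
Add an \emph{analog node} $0$ and two \emph{poles} $\oplus,\ominus$, giving $V$ nodes. The pole $\oplus$ will always be on and supplies the biases. The pole $\ominus$ will always be off and fixes the row sums. Put
\begin{gather*}
J=2\Lambda_0h^{-3},\qquad \gamma=n^2,\qquad D=M^{21},\qquad
\psi=-\frac{2MJh}{1+h}-\frac{(1+h)\tau}{Dh^2}\,s(\theta),\\
Z=3J(1-h+h^2-h^3)+2\Lambda_0-K\tau-\gamma(1+h^2).
\end{gather*}
Define a $V\times V$ matrix $W$ as follows.
\begin{itemize}
\item For digital $i,j$, put $W_{ij}=J\Omega_{ij}$ and $W_{i\oplus}=W_{\oplus i}=J\beta_i+\psi\,\one\{i\text{ is a head}\}$.
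\item Put $W_{00}=2J$ and $W_{0\oplus}=-3J$. For digital $j$, let $W_{0j}$ be $\tau/h^2$ for heads, $-\tau/h^2$ for tails, $Z$ for third ticks, $-Z$ for fourth ticks, and zero otherwise. Put $W_{0\ominus}=J-\gamma$, so that row $0$ sums to $-\gamma$.
\item For $j\ne0$, put $W_{j0}=W_{0j}/D$.
\item For digital $i$, choose $W_{i\ominus}=W_{\ominus i}$ so that row $i$ sums to $-\gamma$.
\item The block of $(\oplus,\ominus)$ is $JM^{20}\bigl(\begin{smallmatrix}7&-3\\-3&2\end{smallmatrix}\bigr)$.
\end{itemize}
Node $j$ is represented by $D_j$ training examples with a common center and independent noise. Here $D_0=1$ and $D_j=D$ otherwise, so $m=1+D(V-1)\le\poly$. We want the centers of the nodes to have the symmetric Gram matrix
\[
\Sigma_{ij}=\frac{W_{ij}/J-\one\{i=j\}}{D_j}.
\]
The identity is subtracted because the noise will add about $1$ to each squared norm.

Subtract $1$ from the diagonal entries of $D\Sigma$ at the output gates. We check that the result is positive definite. The matrix $\bigl(\begin{smallmatrix}7&-3\\-3&2\end{smallmatrix}\bigr)$ has least eigenvalue above $0.59$. It therefore suffices to treat the matrix with zero between the poles and with diagonal entries $D$, $M^4/2$, $M^9/2$, $M^{20}/2$ for the analog, instrument, control, and pole nodes. Its off-diagonal entries are bounded in magnitude by $4$ in the analog row, $2M^2$ between instrument nodes, $2M^5$ between instrument and control nodes, $2M^6$ between control nodes, and $2M^9$ in the pole rows. Each bound is at most $1/V$ times the geometric mean of the two diagonal entries. After diagonal rescaling, the matrix is strictly diagonally dominant.

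A Cholesky factorization now gives centers with Gram matrix $\Sigma$ such that, for $k\le n$, coordinate $k$ equals $D^{-1/2}$ for the $k$th output gate and zero for all other nodes. Since $\Sigma_{ii}\le1$, the centers lie in the unit ball. Pad them with zeros to dimension $d=h^{-14}$. Approximate them within $h^8$ by vectors in the unit ball with $O(\log n)$-bit entries. Choose an $O(\log n)$-bit rational $\lambda$ within relative error $h^8$ of $(1-h)/(mJ)$, and put
\[
\eta=\eta_b=(1-\rho_b)/\lambda,\qquad\text{so that}\qquad \eta/m=J(1+O(h^8)).
\]

By standard Gaussian tail bounds, with probability at least $1-e^{-n}$ all examples $i,i'$ and all $k\le n$ satisfy
\begin{equation}\label{eq:good}
\bigl|\ip{x_i}{x_{i'}}-\ip{\mu_i}{\mu_{i'}}-\one\{i=i'\}\bigr|\le nh^7,
\qquad |(x_i-\mu_i)_k|\le nh^7 .
\end{equation}
Let $G_{ii'}=(\eta/m)\ip{x_i}{x_{i'}}$. Under \eqref{eq:good}, for every example $i$ of a node $j$ and every node $j'$,
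\begin{equation}\label{eq:aggregate}
\sum_{i'\text{ an example of }j'}G_{ii'}=W_{jj'}\pm\poly\cdot h^4 .
\end{equation}

Put $z_i(t)=(-1)^{t+1}\ip{w_t}{x_i}$ and $a_i(t)=s(z_i(t))$. Since $s(-\xi)=1-s(\xi)$, the update \eqref{eq:gd} gives the exact identity
\begin{equation}\label{eq:net}
z(t+1)=-\rho z(t)+Ga(t)-\one\{t\text{ odd}\}\,G\one,\qquad z(0)=0 .
\end{equation}

\subsection{The realized instrument}
Let $G_j$ be the sum in \eqref{eq:aggregate} for the analog example and node $j$. Put $\varrho=1-\rho+\rho^2-\rho^3$, and let $k_j$ be the offset of an instrument node $j$. Define
\begin{align*}
\alpha&=\rho^4,\qquad \Lambda=\rho^3G_0/4,\qquad v_e=\varrho\sum_{j\in e}G_j,\\
u_e&=\sum_{j\in e}G_j\sum_{k=k_j}^{3}(-\rho)^{3-k}-(Z+K\tau)\,\one\{e\text{ is a clock}\},\\
c_S&=Z+K\tau-2\Lambda+\varrho\sum_{j\in O_S}G_j-(1+\rho^2)\sum_jG_j .
\end{align*}
Here $O_S$ consists of $\oplus$, the chain nodes up to $\mathrm{start}_S$, and the copy gates of earlier sessions whose digits equal one. The offsets $c_S$ and the digits are defined together, session by session, through \eqref{eq:reading}. This defines $\pi$ for every realization of the noise.

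Substituting $G_j=W_{0j}$ and $\rho=h$ gives exactly the nominal values of $\Lambda,u,v,c$, for any earlier digits. For example, a kick gives
\[
u_e=\frac{\tau}{h^2}\bigl[(h^2-h+1)-(1-h)\bigr]=\tau .
\]
Also $\alpha\le2h^4$ and $|\rho-h|\le2^{-n}$. Hence \eqref{eq:good} implies $\|\pi-\pi_0\|_\infty\le\poly\cdot h^4\le\zeta$, so $\pi$ is admissible.

\begin{lemma}[Safety]\label{lem:prob}
With probability at least $1-1/n$, \eqref{eq:good} holds and all readings are safe.
\end{lemma}
\begin{proof}
Condition on the analog example $x_0$. We may assume $\|x_0\|\ge1$, since this follows from \eqref{eq:good}. The variables $G_j$, $j\ne0$, are then independent Gaussians with common standard deviation $(\eta/m)\|x_0\|\sqrt{D/d}\ge h^4$.

Fix a reading of a session $S$. Its safety depends only on $(\alpha,\Lambda,u,v,c_S)$. Condition on $G_{\mathrm{start}_S}+G_\ominus$ and on the $G_j$ of all other nodes. This determines the parameters and digits of all earlier sessions, and hence $O_S$. Now $c_S$ is a constant plus $\varrho G_{\mathrm{start}_S}$, so its conditional density is $O(h^{-4})$. By averaging, $c_S$ also has density $O(h^{-4})$ given only $x_0$ and the $G_j$ of the instrument nodes.

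Let $e$ be the first clock of the reading and let $j$ be one of its ticks. Condition on $x_0$ and on $G_{j'}$ for all instrument nodes $j'\ne j$. Among $\alpha,\Lambda,u,v$, only $u_e$ and $v_e$ remain random. Both are affine in $G_j$, and $v_e$ has density $O(h^{-4})$. The pair $(v_e,c_S)$ therefore has joint density $O(h^{-8})$.

By Lemma~\ref{lem:safe} and Fubini's theorem, the admissible pairs for which the reading is unsafe have area at most $\poly\cdot\zeta^2h$. Their probability is at most $\poly\cdot h^{1/2}$. A union bound over the $\poly$ readings completes the proof.
\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that \eqref{eq:good} holds and all readings are safe. Resolve the ties in Lemma~\ref{lem:logic} by the digits of $\pi$, and put $\hat a_\oplus=1$, $\hat a_\ominus=0$. Then for every $t\ge1$ and every example $i$ of a node $j\ne0$,
\[
\bigl(2\hat a_j(t)-1\bigr)z_i(t)\ge\gamma/4 .
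\]
\end{lemma}
\begin{proof}
Since $a(t)\in[0,1]^m$ and $\rho\le2h$, we always have $|z_i(t)|\le\poly\cdot J$. At time $1$, $z(1)=G\one/2$. This equals $-\gamma/2+o(1)$ outside the poles, and $JM^{20}(2+o(1))$ and $JM^{20}(-1/2+o(1))$ at $\oplus$ and $\ominus$. So the claim holds for $t=1$.

Assume it up to time $t$. In \eqref{eq:net}, up to that time, we may replace the non-analog activations by their Boolean values with error at most $\poly\cdot Je^{-\gamma/4}\le e^{-n^2/8}$. Call errors of this order \emph{negligible}.

\medskip\noindent\emph{The analog node.}
Consider a round that begins at time $t_0$, with $t_0+4\le t$. The time $t_0$ is even. At times $t_0,t_0+1,t_0+2$, the third tick of the round is off, and the third and fourth ticks of each earlier round cancel in row $0$ of $W$. Hence
\[
z_0(t_0+k)\le2J-3J+\poly\cdot hJ\le-J/2\qquad(k=1,2,3),
\]
and the contribution of $a_0$ at these three times is negligible. Unrolling \eqref{eq:net} four times gives, up to a negligible error,
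\[
z_0(t_0+4)=\rho^4z_0(t_0)-\rho^3G_0\,s(z_0(t_0))
+\sum_{k=0}^3(-\rho)^{3-k}\sum_{j\ne0}G_j\hat a_j(t_0+k)-(1+\rho^2)\sum_jG_j .
\]
We have $\rho^3G_0\,s=2\Lambda+\Lambda\varphi$. By Lemma~\ref{lem:logic} and the definition of $\pi$, the right side is exactly $F(z_0(t_0))+I$, where $I$ is the drive \eqref{eq:drive}.

Whatever value $z_0$ has at the start of a reading, $\alpha|z_0|\le\poly\cdot h$. After the first round it is therefore within $6$ of $-K\tau$. The waiting rounds preserve this interval, on which $|F'|\le1/100$. Everywhere $|F'|\le3$. Thus, at the end of any round $r\ge0$ of a reading that is completed by time $t$,
\begin{equation}\label{eq:track}
|z_0-\xi_r|\le3^{R+2}\bigl(6\cdot100^{-(R-1)}+O(e^{-n^2/8})\bigr)\le2^{-n}.
\end{equation}

\medskip\noindent\emph{Poles and untied nodes.}
At the poles, $z(t+1)/(JM^{20})$ is $(7,-3)+o(1)$ for even $t$ and $(3,-2)+o(1)$ for odd $t$. For an example $i$ of a digital node $j$,
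\[
|z_i(t+1)-JU_j(t)|\le4J/D+\poly\cdot hJ\le J/2 .
\]
The first term bounds the analog input. The second bounds $\rho z_i(t)$, $\psi$, the row sum, and the errors in \eqref{eq:aggregate}. Since $U_j(t)$ is an integer, the claim follows unless there is a tie.

\medskip\noindent\emph{Ties.}
Let $i$ be an example of the conditional head for the digit $\omega_r$, tied at time $t$. Then round $r-1$ ends at $t$. Unroll \eqref{eq:net} for $R$ steps and use Lemma~\ref{lem:logic}(iii):
\[
z_i(t+1)=\sum_{k=0}^{R-1}(-\rho)^k\Bigl(-2MJk+\psi+\frac{\tau}{Dh^2}\,a_0(t-k)\Bigr)+O(\gamma).
\]
The first two terms in parentheses sum to
\[
\frac{2MJh}{(1+h)^2}+\frac{\psi}{1+h}+o(1)=-\frac{\tau}{Dh^2}\,s(\theta)+o(1).
\]
The analog term with $k=1$ is negligible, and those with $k\ge2$ total $O(1)$. Therefore
\[
z_i(t+1)=\frac{\tau}{Dh^2}\bigl(s(z_0(t))-s(\theta)\bigr)+O(\gamma).
\]
By safety, \eqref{eq:track}, and $|\xi_{r-1}|\le\tau$, the main term has the sign of $\xi_{r-1}-\theta$ and magnitude at least $\tau/(10Dh)$. For large $C$ this exceeds the error by more than $\gamma$. The head thus takes the value $\omega_r$, which completes the induction.
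\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Choose an odd $T\le\poly$ such that the output gates have settled by time $T-1$. By Lemmas~\ref{lem:decode}, \ref{lem:logic}, \ref{lem:prob}, and~\ref{lem:sim}, with probability at least $1-1/n$, \eqref{eq:good} holds and every example $i$ of the $k$th output gate has $|a_i(T-1)-b_k|\le e^{-\gamma/4}$, for all $k\le n$. Since $T-1$ is even,
\[
w_T=\rho w_{T-1}+\frac\eta m\sum_ia_i(T-1)\,x_i .
\]
All iterates have norm at most $\poly\cdot J$. Coordinate $k$ of the centers equals $D^{-1/2}$ on the $D$ examples of the $k$th output gate and zero elsewhere, up to rounding. With \eqref{eq:good}, this gives
\[
(w_T)_k=J\sqrt D\,(b_k\pm\poly\cdot h).
\]
Take $A=J\sqrt D$. Then also $\|w_T\|/(A\sqrt d)\le\poly\cdot h^7$. Both bounds in the theorem follow once $C$ is large enough. With $C$ fixed, $d$ and $1/\lambda$ are polynomial in $n$. The centers, $\lambda$, $T$, and $A$ do not depend on $b$.
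\end{proof}

\end{document}
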